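# Spherical Designs Made of Regular Polygons: Order $t\log t$ Rings Are Necessary and Sufficient for $O(t^2)$ Points on the Two-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring is the vertex set of a regular polygon inscribed in a circle of latitude of $\mathbb S^2$. This paper asks how many rings are needed for a cubature rule that is exact to degree $t$ and whose weights are positive and constant on each ring. For fixed $0<\epsilon<1$ and $C_\epsilon t^2\le n\le t^3$, the least number of rings in a spherical $t_\epsilon$-design with at most $n$ nodes is shown to be $\frac t2\log_2(t^3/n)+O_\epsilon(t)$. For exactly equal weights we prove the same lower bound and an upper bound with twice the leading term. In particular, there are well-separated spherical $t$-designs with $O(t^2)$ points that consist of $O(t\log t)$ rings and lie on $O(t)$ equally spaced meridians. The order $t\log t$ cannot be reduced. Conversely, every such rule with $O(t)$ rings has separation $O(t^{-2})$ and a weight of size $O(t^{-3})$, as the Gauss–Legendre product rule does.

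**Key words.** spherical design, spherical cubature, iso-latitude grid, separation, Brouwer fixed point theorem

**AMS subject classifications.** 65D32, 05B30, 41A55

## 1. Introduction

Cubature rules on the unit sphere $\mathbb S^2\subset\mathbb R^3$ provide the grids on which spherical signals are stored and reconstructed. Let $\mathbb P_t$ be the space of spherical polynomials of degree at most $t$. We say that distinct nodes $\boldsymbol x_1,\dots,\boldsymbol x_n$ and weights $w_j>0$ form a *rule of degree $t$* if

$$\sum_{j=1}^n w_jp(\boldsymbol x_j)=\int_{\mathbb S^2}p\,d\mu\qquad\text{for all }p\in\mathbb P_t,$$

where $\mu$ is surface measure. The *separation* $\delta$ is the least geodesic distance between two nodes. For $0\le\epsilon<1$, the rule is a *spherical $t_\epsilon$-design* [18] if

$$1-\epsilon\le \frac{nw_j}{4\pi}\le(1-\epsilon)^{-1},\qquad j=1,\dots,n.$$

The case $\epsilon=0$ is that of a spherical $t$-design [5].

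In their study of sparse recovery, Chen and Womersley [3] compare designs with tensor product grids. The tensor product grids consist of $O(t)$ regular polygons, which makes them easy to use, but their nodes crowd at the poles and their weights are very unequal. The designs have neither defect, but they lack the polygons. We ask how much of the polygonal structure is compatible with equal weights or good separation.

Write $\zeta=x_1+\mathrm ix_2=\sin\theta\,e^{\mathrm i\phi}$ and $z=x_3=\cos\theta$. A *parallel* is a circle on which $\theta\in(0,\pi)$ is constant. A *ring of size $k\ge1$* is a set of $k$ equally spaced points on a parallel. A *ring rule* is a rule whose nodes, apart from possible nodes at the poles, are partitioned into rings, with the weight constant on each ring. Sizes and phases are arbitrary, and several rings may share a parallel. Every rule is a ring rule with rings of size one, so the quantity of interest is the number $R$ of rings.

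*Example* 1.1. A HEALPix grid [7] with $N_{\rm side}\ge2$ has two rings of size four, on which $\operatorname{Re}\zeta^4<0$. Its other rings are larger, and $\operatorname{Re}\zeta^4$ sums to zero on each of them. Thus no positive ring weights give even degree four. Small rings are needed near the poles, and other rings must cancel their errors.

Let $R_\epsilon(t,n)$ be the least number of rings in a ring rule that is a $t_\epsilon$-design with at most $n$ nodes. Our main result is that, for $C_\epsilon t^2\le n\le t^3$,

$$R_\epsilon(t,n)=\frac t2\log_2\frac{t^3}{n}+O_\epsilon(t)\qquad(0<\epsilon<1),\tag{1}$$

$$\frac t2\log_2\frac{t^3}{n}-O(t)\le R_0(t,n)\le t\log_2\frac{t^3}{n}+O(t).\tag{2}$$

When $n$ is of order $t^2$, our designs are well separated. Their longitudes are dyadic multiples of $2\pi$, fixed in advance. The $(t+1)^2-1$ design equations are solved by adjusting only $O(t\log t)$ latitudes.

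Korevaar and Meyers [11] obtained designs with $O(t^3)$ points from regular polygons on parallels. Roşca [16] studied the degree attainable by rules and designs with equally spaced nodes on a given number of parallels, which is the closest earlier question known to us. Bondarenko, Radchenko, and Viazovska proved that $O(t^2)$ points suffice [1] and can be well separated [2]. Guo, Li, and Wang [9] and Xu and Xu [17] recently obtained small explicit constants. These optimal-order constructions move the points individually and do not retain rings. In particular, [9] starts with regular polygons away from the poles, replaces the small polar polygons by other configurations, and then applies a gradient flow. We know of no earlier optimal-order designs with $o(t^2)$ rings, and of no earlier superlinear lower bound on the number of rings.

Several ingredients of our proofs are borrowed. The lower bound refines the dimension count behind the classical bound on the number of nodes [5]. Ring sizes that double away from the poles occur in igloo pixelizations [4]. The smallness of high azimuthal orders near the poles underlies reduced Gaussian grids [10] and is used in [9]. We use cumulative rounding as in [12], and our last step follows the topological argument of [1]. The new ingredients are a doubling inequality for ring sizes and a way to cancel all errors of nonzero azimuthal order with one univariate quadrature problem for each dyadic class of meridians.

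Section 2 proves the lower bound, and section 3 gives the construction. Section 4 derives (1) and (2) and applies the results to the recovery matrix of [3]. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

## 2. Lower bounds for the number of rings

Fix a ring rule of degree $t\ge2$ and put $L=\lfloor t/2\rfloor$. Number the rings so that their sizes satisfy $k_1\le\dots\le k_R$. Let $z_i$ be the height of ring $i$, and set

$$S_j=k_1+\dots+k_j,\qquad k_i=\infty\quad\text{for }i>R.$$

We first show that one sparsely occupied parallel forces many small rings.

**Lemma 2.1.** *If some parallel contains exactly $\kappa$ nodes, where $1\le\kappa\le L$, then the rings of size at most $\kappa$ occupy at least $L+1$ parallels.*

*Proof.* Let $b_m(z)$ be the weighted sum of $\zeta^m$ over the nodes at height $z$. On the given parallel the $\kappa$ values of $\zeta$ are distinct and nonzero. By the Vandermonde determinant, $b_m$ is nonzero there for some $1\le m\le\kappa$.

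Exactness for $\zeta^mg(z)$ gives $\sum_zb_m(z)g(z)=0$ whenever $\deg g\le t-m$. Hence $b_m$ is nonzero on at least $t-m+2\ge L+1$ parallels, since otherwise $g$ could vanish on all but one of them. A ring contributes to $b_m$ only if its size divides $m$. ∎

The next lemma says that the following rings, about $L$ of them, can at most double the number of nodes counted so far.

**Lemma 2.2.** *If the first $j$ rings occupy at least $L+1$ parallels, then for every integer $1\le K\le L$,*

$$\sum_{l=1}^{L+1-K}\min(k_{j+l},K)\le S_j.\tag{3}$$

*Proof.* Put $\ell=L+1-K$. Let $U$ be the complex vector space of functions

$$p=\sum_{m=0}^{K-1}\zeta^mg_m(z),\qquad \deg g_m<\ell,$$

such that $g_m(z_i)=0$ whenever $i>j$ and $k_i\le m$. These functions have degree at most $L$. Since the sizes are ordered,

$$\dim U\ge\sum_{m=0}^{K-1}\big(\ell-\#\{i>j:k_i\le m\}\big)_+=\sum_{m=0}^{K-1}\#\{1\le l\le\ell:k_{j+l}>m\}.$$

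The last sum is the left side of (3). If it exceeds $S_j$, some nonzero $p\in U$ vanishes at all nodes of the first $j$ rings.

The average of $|p|^2$ over longitude is

$$P(z)=\sum_m(1-z^2)^m|g_m(z)|^2.$$

Thus $P-|p|^2$ belongs to $\mathbb P_t$, has integral zero, and vanishes at the poles. On a ring $i>j$, only the terms of $p$ with $m<k_i$ survive. By the discrete Parseval identity, $P-|p|^2$ sums to zero on that ring.

Exactness and positivity of the weights now give $P(z_i)=0$ for every $i\le j$. Each $g_m$ therefore has at least $L+1$ zeros. Hence $p=0$, a contradiction. ∎

**Theorem 2.3.** *If a ring rule of degree $t\ge2$ has a parallel containing exactly $\kappa\ge1$ nodes, then*

$$R\ge L\log_2\frac{L}{60\kappa},\qquad L=\lfloor t/2\rfloor.\tag{4}$$

*Proof.* We may assume $\kappa\le L$. Let $j_0$ be the number of rings of size at most $\kappa$, so that $S_{j_0}\le\kappa j_0$. By Lemma 2.1, inequality (3) holds for $j_0\le j\le R$.

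Taking $K=\lceil L/2\rceil$ gives $\frac L2\min(k_{j+1},\frac L2)\le S_j$. Consequently, if $S_j<L^2/4$, then

$$j<R,\qquad k_{j+1}\le 2S_j/L,\qquad S_{j+1}\le(1+2/L)S_j.$$

Suppose that $S_j\le L^2/30$. Since $(1+2/L)^L<e^2<7.5$, induction gives $j+L\le R$ and $k_{j+l}\le15S_j/L$ for $1\le l\le L$. Apply (3) again with $K=\lceil15S_j/L\rceil\le L$. No term is truncated, and therefore

$$S_{j+\ell}\le2S_j\qquad\text{for }\ell=L+1-K\ge L-15S_j/L.\tag{5}$$

Let $d$ be the number of integers $s\ge0$ with $2^s\kappa j_0\le L^2/30$. Starting from $j_0$, we can apply (5) successively $d$ times. This yields

$$R\ge j_0+\sum_{s=0}^{d-1}\Big(L-\frac{15\cdot2^s\kappa j_0}{L}\Big)\ge j_0+dL-L\ge j_0+L\log_2\frac{L^2}{60\kappa j_0}.$$

Finally, $j_0\ge L\log_2(j_0/L)$, which gives (4). ∎

To bound $\kappa$, we use two standard properties of positive rules of degree $t$; see Reimer [14, 15]. There is an absolute constant $c_0$ such that every closed cap of radius $c_0/t$ contains a node. Also, the total weight in any cap of radius $1/t$ is at most $C/t^2$.

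**Corollary 2.4.** *Every ring rule of degree $t\ge2$, with smallest weight $w_{\min}$ and separation $\delta$, satisfies*

$$R\ge\frac t2\log_2(t^3w_{\min})-Ct,\qquad R\ge\frac t2\log_2(t^2\delta)-Ct.\tag{6}$$

*Proof.* Bounded $t$ is covered by the choice of $C$. For large $t$ there is a node with $c_0/t\le\theta\le3c_0/t$. Suppose that its parallel contains $\kappa$ nodes. This parallel is covered by boundedly many caps of radius $1/t$, so $\kappa w_{\min}\le C/t^2$. Moreover, $\kappa\delta\le C/t$. This follows from the length of the parallel if $\kappa\ge2$, and from the covering property if $\kappa=1$. Now (4) and $R\ge0$ give $R\ge\frac t2\log_2(t/\kappa)-Ct$, and (6) follows. ∎

## 3. Designs with few rings

In this section we prove the following existence theorem.

**Theorem 3.1.** *For every $0\le\epsilon<1$ there is $\Lambda_\epsilon\ge1$ with the following property. For every $t\ge2$ and every even $\kappa$ with $2\le\kappa\le t$, there is a ring rule that is a spherical $t_\epsilon$-design and satisfies*

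$$n\le\Lambda_\epsilon\kappa t^2,\qquad\delta\ge\frac1{\Lambda_\epsilon\kappa t},\qquad R\le\Lambda_\epsilon t+\begin{cases}\frac t2\log_2(t/\kappa),&\epsilon>0,\\[2pt] t\log_2(t/\kappa),&\epsilon=0.\end{cases}$$

*Its nodes lie on $2^b\kappa\le\Lambda_\epsilon\kappa t$ equally spaced meridians, for some integer $b\ge0$.*

We treat the two cases together. Set

$$(N,\eta)=\begin{cases}(\lfloor t/4\rfloor+1,\ \epsilon/8),&\epsilon>0,\\(\lfloor t/2\rfloor+1,\ 1/8),&\epsilon=0,\end{cases}\qquad H=\frac\pi{2N},\qquad\theta_j=\big(j-\tfrac12\big)H.$$

Then $N\le t$ and $tH\le2\pi$. We will choose an absolute constant $D\ge30$, and then a large integer $B$ depending only on $D$ and $\eta$. The constants $C$ and $c$ do not depend on these choices. Put

$$h=H/B,\qquad I=NB,\qquad b=\lceil\log_2I\rceil.$$

### 3.1. Reduction to one variable

Divide $2^b\kappa>t$ equally spaced longitudes, taken modulo $2\pi$, into the classes

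$$\Phi_0=\Big\{\frac{2\pi l}\kappa:l\in\mathbb Z\Big\},\qquad\Phi_a=\Big\{\frac{2\pi l}{2^a\kappa}:l\text{ odd}\Big\},\quad1\le a\le b.$$

Each class is equally spaced. In this section $k_a$ denotes its size, so $k_0=\kappa$ and $k_a=2^{a-1}\kappa$ for $a\ge1$. Note that

$$2^a\le k_a,\qquad\sum_{a:\,2^a\le x}k_a\le\kappa x\quad(x>0).\tag{7}$$

Let $\nu_0,\dots,\nu_b$ be finitely supported positive measures on $(0,\pi/2)$, and write $\nu_a(F)=\int F\,d\nu_a$. For each atom $\theta$ of $\nu_a$, place two rings with longitudes $\Phi_a$ at the polar angles $\theta$ and $\pi-\theta$. Give each of their nodes the mass of that atom. Finally, multiply all weights by a common factor so that they sum to $4\pi$.

Let $V$ be the space of real polynomials in $\sin^2\theta$ of degree at most $t/2$. Equivalently, $V$ is spanned by $\cos2\ell\theta$ for $0\le\ell\le t/2$. For even $k\ge2$, define

$$V_k=\{F\in V:\ \sin^k\theta\text{ divides }F\},\qquad V^\circ=\Big\{F\in V:\int_0^{\pi/2}F\sin\theta\,d\theta=0\Big\}.$$

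**Lemma 3.2.** *The rule just described has degree $t$ provided that*

$$\nu_a(F)=\frac1H\int_0^{\pi/2}F\,d\theta\qquad(F\in V_{k_a},\ 0\le a\le b),\tag{8}$$

$$\sum_{a=0}^bk_a\nu_a(F)=0\qquad(F\in V^\circ).\tag{9}$$

*Proof.* It suffices to test $\zeta^mz^l$ with $m+l\le t$. If $m$ or $l$ is odd, the sum and the integral both vanish by symmetry.

Let $m\ge2$ and $l$ be even, and put $F=\sin^m\theta\cos^l\theta$. The cubature sum is proportional to

$$\sum_a\nu_a(F)\sum_{\phi\in\Phi_a}e^{\mathrm im\phi}.$$

The inner sum vanishes unless $k_a$ divides $m$, and in that case $F\in V_{k_a}$. By (8), we may replace every $\nu_a(F)$ by the same number. What remains is a sum over $2^b\kappa>m$ equally spaced longitudes, which is zero.

The case $m=0$ follows from (9) and the normalization. ∎

Condition (8) is empty when $k_a>t$. The other classes will each receive about $N$ atoms close to the points $\theta_j$. We call these *correcting atoms*. They account for the leading term in the number of rings. A further $O_\epsilon(t)$ *filling atoms* will be used to satisfy (9).

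### 3.2. The correcting atoms

The midpoint rule is exact for $\cos2\ell\theta$ when $0\le\ell<2N$. In particular,

$$\sum_{j=1}^NF(\theta_j)=\frac1H\int_0^{\pi/2}F\,d\theta\qquad(F\in V).\tag{10}$$

On $V_k$ we use the norm given by $|F|_*^2=H\int_0^{\pi/2}F'^2\,d\theta$. We claim that

$$c|F|_*^2\le\sum_{j=1}^N\big(HF'(\theta_j)\big)^2+\sum_{j=1}^{N-1}\big(F(\theta_{j+1})-F(\theta_j)\big)^2,\tag{11}$$

and that the second sum may be omitted when $\epsilon=0$.

Indeed, for $\epsilon=0$ we have $t<2N$, so the midpoint rule is exact for $F'^2$. For $\epsilon>0$, write

$$F'=\sum_{0<|\ell|<2N}d_\ell e^{2\mathrm i\ell(\theta-\theta_1)}.$$

Consider the $2N$-periodic sequences $F'(\theta_j)$ and $(F(\theta_{j+1})-F(\theta_j))/H$. For $0<r<2N$ and $x=rH\in(0,\pi)$, their $r$th discrete Fourier coefficients have moduli

$$|d_r+d_{r-2N}|\qquad\text{and}\qquad\Big|\frac{\sin x}xd_r-\frac{\sin x}{\pi-x}d_{r-2N}\Big|.$$

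The two fractions lie in $[0,1]$ and have sum at least $2/\pi$. The corresponding $2\times2$ matrices therefore have uniformly bounded inverses. Parseval's identity and the symmetries $F(-\theta)=F(\pi-\theta)=F(\theta)$ give (11).

We will also use Bernstein's inequality $\|G'\|_p\le t\|G\|_p$ for trigonometric polynomials of degree at most $t$, with $p=1,\infty$, and Nikolskii's inequality $\|G\|_\infty\le Ct^{1/p}\|G\|_p$, with $p=1,2$ [6, Chapter 4]. They imply

$$H\|F'\|_\infty+H^2\|F''\|_\infty\le C|F|_*.\tag{12}$$

A function $F\in V_k$ vanishes to order at least $k$ at zero. Taylor's formula, the bound $\|F^{(k)}\|_\infty\le t^{k-1}\|F'\|_\infty$, and $k^k/k!\le e^k$ give

$$|F(\theta)|\le(C/B)^k|F|_*,\qquad H|F'(\theta)|\le(C/B)^{k-1}|F|_*\qquad(0\le\theta\le6kh).\tag{13}$$

Thus $V_k$ is almost insensitive to changes near the pole. The next lemma removes the remaining error exactly.

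**Lemma 3.3.** *There is $B_0(D,\eta)$ such that the following holds for $B\ge B_0(D,\eta)$. Let $k$ be even with $2\le k\le t$, let $0<\tau\le2kh$, and put $J=\{j\le N:\theta_j>\tau\}$. Let $y_1,\dots,y_Q\in[0,\tau]$, where $Q\le4Dk$. Then there are numbers $\xi_j,\gamma_j\in[-\eta,\eta]$, depending continuously on $y_1,\dots,y_Q$, such that*

$$\sum_{l=1}^QF(y_l)+\sum_{j\in J}(1+\gamma_{j-1}-\gamma_j)F(\theta_j+H\xi_j)=\frac1H\int_0^{\pi/2}F\,d\theta\qquad(F\in V_k).\tag{14}$$

*Here $\gamma_j=0$ unless $j,j+1\in J$. If $\epsilon=0$, all $\gamma_j$ are zero.*

*Proof.* Let $v=(\xi,\gamma)$ collect the free variables, with the Euclidean norm. Let $G(v)\in V_k^*$ be the functional given by the second sum in (14). Its derivative $T=G'(0)$ is

$$(Tv)(F)=\sum_{j\in J}\xi_jHF'(\theta_j)+\sum_j\gamma_j\big(F(\theta_{j+1})-F(\theta_j)\big).$$

For $B\ge4$, at most $k$ indices $j\in\{1,\dots,N\}$ lie outside $J$. For each of them, $\theta_{j+1}\le3\theta_j\le6kh$. By (13), their total contribution to (11) is at most

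$$Ck(C/B)^{2k-2}|F|_*^2\le CB^{-2}|F|_*^2$$

when $B$ is large. We may therefore delete these terms from (11), at the cost of halving $c$. This says that the adjoint of $T$ is bounded below. Hence $T$ has a linear right inverse $T^+$ with $\|T^+\|\le C$.

For $\|v\|\le1$, the Hessian of $v\mapsto G(v)(F)$ has at most three nonzero entries in each row. By (12), each has modulus at most $C|F|_*$. Therefore

$$\|G'(v)-T\|\le C\|v\|.$$

By (10), equation (14) is $G(v)-G(0)=E$, where

$$E(F)=\sum_{j\le N,\ j\notin J}F(\theta_j)-\sum_lF(y_l).$$

By (13), $\|E\|\le5Dk(C/B)^k\le CDB^{-2}$. For large $B$, the map

$$v\mapsto T^+\big(E-G(v)+G(0)+Tv\big)$$

thus sends the ball of radius $\min(\eta,c)$ into itself and has Lipschitz constant at most $1/2$. Its fixed point solves (14) and depends continuously on $E$. ∎

### 3.3. The filling atoms

Set $\tau_a=2^{a+1}h\le2k_ah$, and let

$$J_a=\{j\le N:\theta_j>\tau_a\}\quad\text{if }k_a\le t,\qquad J_a=\emptyset\quad\text{if }k_a>t.$$

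Divide $(0,\pi/2]$ into the cells $\Omega_i=((i-1)h,ih]$, $1\le i\le I$. The filling atoms in $\Omega_i$ will belong to the class $a(i)=\lceil\log_2i\rceil$, for which

$$\kappa i/2\le k_{a(i)}\le\kappa i.$$

Each cell contains at most one $\theta_j$. If $\theta_j\in\Omega_i$, let $\sigma_i=\sum_{a:\,j\in J_a}k_a$. For the other cells let $\sigma_i=0$. By (7), $\sigma_i\le\kappa i$. The target mass of a cell is

$$\lambda_i=\frac{D\kappa}{h^2}\int_{\Omega_i}\sin\theta\,d\theta,\qquad\text{so that}\qquad \frac{D\kappa i}\pi\le\lambda_i\le D\kappa i.$$

Choose integers $q_i$ successively so that, with $m_i=q_ik_{a(i)}$,

$$0\le\Delta_i:=\sum_{l\le i}(\lambda_l-\sigma_l-m_l)<k_{a(i)}.\tag{15}$$

Then $|m_i-\lambda_i|\le2\kappa i$. Since $D\ge30$,

$$D\kappa i/4\le m_i\le2D\kappa i,\qquad1\le q_i\le4D.\tag{16}$$

Let $\bar\theta_i$ be the centroid of $\sin\theta\,d\theta$ on $\Omega_i$. The density is nonnegative and concave, so $\bar\theta_i$ lies in the middle third of the cell. For $u\in[-1,1]^I$, define

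$$y_{i,l}=\bar\theta_i+\frac h{10}\Big(u_i+\frac{2l-q_i-1}{q_i}\Big),\qquad1\le l\le q_i.\tag{17}$$

These points have mean $\bar\theta_i+hu_i/10$. They are at least $h/(20D)$ apart and at least $2h/15$ from the ends of the cell.

The points with $a(i)=a$ lie in $[0,2^ah]$, and there are at most $4D2^a\le4Dk_a$ of them. Let $\nu_a^u$ consist of unit masses at these points and, if $k_a\le t$, the correcting atoms supplied by Lemma 3.3 with $k=k_a$ and $\tau=\tau_a$.

Condition (8) now holds for every $u$. The functional

$$Z_u(F)=\sum_ak_a\nu_a^u(F)$$

depends continuously on $u$, and it remains to make it vanish on $V^\circ$.

**Lemma 3.4.** *There is an absolute constant $D\ge30$ such that, for $B\ge\max(D,B_0(D,\eta))$, some $u\in[-1,1]^I$ satisfies $Z_u=0$ on $V^\circ$.*

*Proof.* Write

$$[G]=\kappa\sum_{i=1}^Ii\int_{\Omega_i}|G|\,d\theta.$$

Then $F\mapsto[F']$ is a norm on $V^\circ$. We first show that

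$$h[F'']\le CB^{-1}[F'].\tag{18}$$

Let $G=F'$, and take integrals over $[0,2\pi]$. By Nikolskii's inequality, the set $|\sin\theta|\le c/t$ carries at most half of $\int|G|$. Hence $\int|G|\le Ct\int|G\sin\theta|$. Bernstein's inequality, applied to $G\sin\theta$, gives

$$\int|G'\sin\theta|\le(t+1)\int|G\sin\theta|+\int|G|\le Ct\int|G\sin\theta|.$$

Also $\int|G'|\le t\int|G|$. On $\Omega_i$ the number $i$ is comparable to $1+h^{-1}\sin\theta$. By symmetry, $[F'']\le Ct[F']$, and (18) follows from $th\le2\pi/B$.

Now fix $F\in V^\circ$. On $\Omega_i$, Taylor's formula gives

$$|F(\theta)-F(\bar\theta_i)-(\theta-\bar\theta_i)F'(\bar\theta_i)|\le h\int_{\Omega_i}|F''|.$$

By (16) and (17), the contribution of the filling atoms to $Z_u(F)$ therefore differs by at most $2Dh[F'']$ from

$$\sum_im_iF(\bar\theta_i)+\frac h{10}\sum_im_iu_iF'(\bar\theta_i).\tag{19}$$

Integrating the same Taylor estimate and using $F\in V^\circ$, we also get

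$$\Big|\sum_i\lambda_iF(\bar\theta_i)\Big|\le Dh[F''].\tag{20}$$

Next consider the correcting atoms $\theta_j'=\theta_j+H\xi_j$ of class $a$. Since $|H\xi_j|\le H/8\le\theta_j/4$, they keep their order and lie in $[3\tau_a/4,\ \pi/2-3H/8]$. Their contribution to $\nu_a^u(F)$ differs from $\sum_{j\in J_a}F(\theta_j)$ by at most

$$\sum_{j\in J_a}|F(\theta_j')-F(\theta_j)|+\sum_j|\gamma_j|\,|F(\theta_{j+1}')-F(\theta_j')|\le2\int_{2^ah}^{\pi/2}|F'|.$$

After multiplication by $k_a$, these errors sum to at most $2[F']$, by (7). Moving each $\theta_j$ to the centroid of its cell costs at most $[F']$ more. Thus the correcting atoms contribute $\sum_i\sigma_iF(\bar\theta_i)$ to $Z_u(F)$, with an error of at most $3[F']$.

It remains to estimate the rounding error. With $\bar\theta_{I+1}=\pi/2$, summation by parts gives

$$\sum_i(\lambda_i-\sigma_i-m_i)F(\bar\theta_i)=\Delta_IF(\pi/2)-\sum_{i=1}^I\Delta_i\big(F(\bar\theta_{i+1})-F(\bar\theta_i)\big).$$

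The last sum has modulus at most $[F']$, because $0\le\Delta_i\le\kappa i$. The same bound holds for the first term, because

$$F(\pi/2)=\int_0^{\pi/2}(1-\cos\theta)F'\,d\theta,\qquad1-\cos\theta\le\frac{2\theta}\pi,\qquad\Delta_I\le\frac{\kappa\pi}{2h}.$$

Combining these estimates with (18)–(20), we find that for every $u$,

$$Z_u(F)\ge\frac h{10}\sum_im_iu_iF'(\bar\theta_i)-C(1+D/B)[F'].\tag{21}$$

Choose $u_i(F)=\tanh F'(\bar\theta_i)$, which is continuous in $F$. We have $s\tanh s\ge\max(0,|s|-1)$ and

$$h|F'(\bar\theta_i)|\ge\int_{\Omega_i}|F'|-h\int_{\Omega_i}|F''|.$$

Thus (16), (18), and (21) give

$$Z_{u(F)}(F)\ge\Big(\frac D{40}-C_1-C_1\frac DB\Big)[F']-\Gamma,$$

where $C_1$ is absolute and $\Gamma$ does not depend on $F$. Take $D=40(2C_1+1)$. For $B\ge D$, the right side is at least $[F']-\Gamma$.

Choose an inner product on $V^\circ$, and let $\Psi(F)\in V^\circ$ represent the functional $Z_{u(F)}$. The map $\Psi$ is continuous, and $\langle\Psi(F),F\rangle>0$ on a sphere of sufficiently large radius $\rho$. If $\Psi$ had no zero, Brouwer's theorem would give a fixed point of $F\mapsto-\rho\Psi(F)/\|\Psi(F)\|$. That point would lie on the sphere and violate the inequality. Hence $\Psi(F)=0$ for some $F$, and $u=u(F)$ has the required property. ∎

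### 3.4. Proof of Theorem 3.1

Fix $D$, $B$, and $u$ as in Lemma 3.4, with $B$ depending only on $\epsilon$. By Lemma 3.2, the resulting rule has degree $t$.

*Weights.* If $\epsilon=0$, all atoms have mass one. Otherwise their masses lie in $[1-2\eta,1+2\eta]$, so the ratio of any two weights is at least $1-4\eta\ge1-\epsilon$. The weights therefore satisfy the $t_\epsilon$-design bounds.

*Counts.* By (15),

$$n=2\sum_i(m_i+\sigma_i)\le2\sum_i\lambda_i=\frac{2D\kappa}{h^2}\le2DB^2\kappa t^2.$$

At most $\log_2(t/\kappa)+2$ classes have $k_a\le t$. Hence

$$R\le2N\big(\log_2(t/\kappa)+2\big)+8DNB.$$

This gives the stated bound, since $2N\le t/2+2$ for $\epsilon>0$ and $2N\le t+2$ for $\epsilon=0$. The number of meridians is $2^b\kappa\le2B\kappa t$.

*Separation.* Within one class, filling atoms are at least $h/(20D)$ apart, and correcting atoms are at least $3H/4$ apart. The two kinds are separated by at least $3\tau_a/4-2^ah\ge h/2$. All atoms are at least $2h/15$ from $\pi/2$. Thus two nodes on the same meridian are at distance at least $h/(20D)$.

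Now take nodes on different meridians, in classes $a'\le a$. Their longitudes differ by at least $2\pi/(2^a\kappa)$, and the node of class $a$ is at least $2^ah/8$ from either pole. Projecting to the equatorial plane shows that their distance is at least

$$\sin\Big(\frac{2^ah}8\Big)\sin\Big(\min\Big\{\frac{2\pi}{2^a\kappa},\frac\pi2\Big\}\Big)\ge\frac{ch}\kappa.$$

Since $h\ge1/(Bt)$, the nodes are distinct and have the stated separation. ∎

## 4. The least number of rings and the recovery matrix

The two preceding sections combine as follows.

**Theorem 4.1.** (i) *For every $0\le\epsilon<1$ there is $C_\epsilon$ such that, for $C_\epsilon t^2\le n\le t^3$, formula* (1) *holds if $\epsilon>0$ and the bounds* (2) *hold if $\epsilon=0$. The upper bounds are realized by rules with separation at least $t/n$.*

(ii) *For $t\ge2$ and $t^{-2}\le\delta_0\le c/t$, the least number of rings in a ring rule of degree $t$ with separation at least $\delta_0$ is*

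$$\frac t2\log_2(t^2\delta_0)+O(t).$$

*Proof.* (i) A $t_\epsilon$-design with at most $n$ nodes has $w_{\min}\ge4\pi(1-\epsilon)/n$, so (6) gives the lower bounds. For the upper bounds, take $C_\epsilon=2\Lambda_\epsilon$, and let $\kappa$ be the largest even integer not exceeding $n/(\Lambda_\epsilon t^2)$. Then $2\le\kappa\le t$ and $\kappa\ge n/(2\Lambda_\epsilon t^2)$. Apply Theorem 3.1.

(ii) The lower bound is in (6). For the upper bound, apply Theorem 3.1 with $\epsilon=1/2$ and with $\kappa$ the largest even integer not exceeding $1/(\Lambda_{1/2}t\delta_0)$. ∎

We return to the setting of [3]. For a rule of degree $t=2L$, let $Y$ be the matrix of values at the nodes of an orthonormal basis of spherical harmonics of degree at most $L$. Put $W=\operatorname{diag}(w_j)$ and $A=YW^{1/2}$, so that $AA^T=I$. The weight ratio $\nu=w_{\max}/w_{\min}$ enters the estimates in [3, Theorem 3.2].

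**Corollary 4.2.** (i) *Every ring rule of degree $t\ge2$ with $n$ nodes and at most $\alpha t$ rings satisfies*

$$\delta\le C4^\alpha t^{-2},\qquad w_{\min}\le C4^\alpha t^{-3},\qquad\nu\ge c4^{-\alpha}t^3/n.$$

(ii) *For every $L\ge1$ there is a rule of degree $2L$ with $n=O(L^2)$, $\nu=1$, and $\delta\ge c/L$ for which products with $A$ and $A^T$ can be evaluated exactly in $O(L^3)$ arithmetic operations, after precomputation.*

*Proof.* Part (i) follows from (6) and $w_{\max}\ge4\pi/n$.

For (ii), use Theorem 3.1 with $\epsilon=0$ and $\kappa=2$. Up to a scalar, multiplication by $A^T$ evaluates a spherical harmonic expansion at the nodes. This can be done in three linear steps:

1. Convert the expansion, one azimuthal order at a time, into a double Fourier series in $(\theta,\phi)$.
2. Sum the series in $\phi$ on each of the $O(L)$ meridians.
3. At each node, evaluate the resulting trigonometric polynomial in $\theta$.

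Each step costs $O(L^3)$ operations. Transposing the steps gives multiplication by $A$. ∎

*Remark* 4.1. For $n=O(t^2)$ and fixed $\alpha$, the orders in Corollary 4.2(i) are those of the Gauss–Legendre product rule. No choice of latitudes, sizes, phases, or ring weights improves them. The cost in part (ii) is that of ordinary separation of variables on a tensor product grid, whereas dense multiplication costs order $L^4$. Faster approximate transforms are available for arbitrary nodes; see, for example, [8].

*Remark* 4.2. The lower bounds require the weight to be constant on each ring. If weights may vary along rings, a sufficiently fine quasi-uniform grid with $O(t)$ rings supports a positive rule of degree $t$ [13]. For spherical $t$-designs the requirement holds automatically.

## 5. Concluding remarks

Exactness, equal weights, good separation, and $O(t^2)$ nodes can all be achieved by regular polygons on parallels. The price, compared with a tensor product grid, is a factor of order $\log t$ in the number of polygons, and this factor is unavoidable. For $t_\epsilon$-designs with fixed $\epsilon>0$ we have also determined the leading constant.

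For exactly equal weights, the leading constants in (2) differ by a factor of two, and we have not closed this gap. It arises because a correcting ring supplies two parameters when its weight may vary slightly, but only one when the weight is fixed. The constants $\Lambda_\epsilon$ have not been optimized, and we have not computed the designs numerically.
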